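\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}

\title{How Much Data Does It Take to Turn Stability into Privacy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy has been proposed as a way to certify that generated content does not
depend on any single training work. Elkin-Koren, Hacohen, Livni and Moran showed that a stable
generative learner can be made private: if models trained on two independent samples of size $m$
are $\alpha$-close in expected total variation, then $\tilde O(m\log(1/\delta)/(\eta\epsilon))$
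records suffice for $(\epsilon,\delta)$-private generation with error $2\alpha/(1+\alpha)+O(\eta)$.
We reduce the error to $(1+\eta)\alpha$, with no additive term and no increase in sample size.
We then determine the optimal sample size, including its leading constant. For small $\delta$ and
a large domain, reaching error $\rho>\alpha$ takes
\[
(1+o(1))\,\frac{\ln(1/\delta)}{\epsilon\,\bigl(1-(\alpha/\rho)^{1/m}\bigr)}
\]
records. For $m>1$, no private aggregation of models trained on disjoint blocks attains this
bound. Finally, we give a private algorithm whose error is within a factor $1+\eta$ of the best
achievable with full knowledge of the data distribution, and we show that its sample size has the
optimal order.
\end{abstract}

\section{Introduction}

Generative models are trained on large collections of works, many of them protected. This has led
to formal requirements that limit the influence of any one work on what a model generates. Two such
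requirements are differential privacy (DP) \cite{dmns} and near access-freeness (NAF) \cite{vkb}.
An attraction of NAF is that it can be added to an existing learner. It is enough that the learner
be stable, in the sense that independent training sets lead to similar models.

Elkin-Koren, Hacohen, Livni and Moran \cite{ehlm} showed that the same premise also yields DP, when
accuracy is measured on the generated content. Their conversion has a cost. For a very stable
learner it nearly doubles the error, and it adds a further term that vanishes only as the sample
size tends to infinity. This leaves the following question.

\begin{center}
\emph{How much accuracy must a stable learner give up in order to become private,\\
and how much data does it need?}
\end{center}

We answer it in three steps. First, the loss can be made purely multiplicative, with a factor
arbitrarily close to one (Theorem~\ref{thm:mult}). Second, we find the exact trade-off between this
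factor and the sample size, for both approximate and pure DP (Theorem~\ref{thm:exact}). The lower
bound applies to every private algorithm, even one designed for the particular learner. Third, a
private algorithm can match, up to a factor $1+\eta$, the best model chosen with knowledge of the
data distribution (Theorem~\ref{thm:opt}). The resulting error can be about a quarter of the bound
in \cite{ehlm}.

The conversion in \cite{ehlm} trains models on disjoint blocks, couples their samples and applies a
private histogram. Our main algorithm uses no coupling. It averages the models trained on all
subsamples of size $m$. For each piece of content, it then keeps only the probability that survives
the worst deletion of a few records.

\subsection{Related Work}

The closest result is Proposition~1 of \cite{ehlm}, which we restate in Section~\ref{sec:main}.
Correlated sampling was used for private learning by Ghazi, Kumar and Manurangsi \cite{gkm}.
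Reductions from replicability or total variation stability to DP appear in \cite{bun,kkmv,bpp};
their aim is to preserve success at a statistical task. Hot PATE \cite{hotpate} uses coupled
samples to transfer a constant fraction of the probability on which enough teachers agree. More
recently, Afzali et al.\ \cite{afzali} used couplings to prove that every learnable class of
distributions is privately learnable. For one draw, their sampler has error $\gamma$ if the learner
has error $\gamma/64$ with probability $15/16$. It thus tolerates occasional failures of the
learner but loses a constant factor in accuracy, and that factor is our subject. Private sampling
without a given learner was introduced by Raskhodnikova et al.\ \cite{rsss}. Bi et al.\ \cite{bi}
found its leading constant on a finite domain, where the cost is linear in the domain size.

Our main algorithm draws on several earlier ideas. Vyas, Kakade and Barak \cite{vkb} obtain NAF
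from the pointwise minimum of two models. The consensus sampler of Kalai, Kalai and Zamir
\cite{kkz} averages the smallest probabilities that an ensemble assigns to an output. For $m=1$, our
measures $\nu_j$ are theirs up to scaling. The interleaving of minima over deletions on neighboring
datasets underlies the shifted inverse mechanism \cite{fdy,lrss}. Steinke and Steinke \cite{ss}
combine that mechanism with overlapping subsamples to improve on sample-and-aggregate \cite{nrs}
for real-valued statistics, and the binomial ratio $r_j$ below also appears in their bounds.
Geometric weights over subsample sizes are used for private PAC learning in \cite{pac}. Our
normalization is a form of the random stopping of Liu and Talwar \cite{lt}, and our privacy lower
bound is a packing argument in the style of \cite{ht}. To our knowledge, none of the three theorems
below was known.

\section{Stability as a source of privacy}\label{sec:main}

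Let $X$ be a finite set of records and $Z$ a finite set of contents, with $|Z|\ge2$. The setting of
\cite{ehlm} is $X=Z$. A \emph{model} is a distribution on $Z$. A learner $A$ maps a sample
$S\in X^m$ to a model $q^A_S$.\footnote{If $A$ is randomized, fix independent coins for each call.
Our algorithms are private for every fixing, and their error bounds hold in expectation over the
coins.} The total variation distance is
\[
\|p-q\|=\sum_z\bigl(q(z)-p(z)\bigr)_+=1-\sum_z\min\{p(z),q(z)\}.
\]
We call $A$ \emph{$\alpha$-stable at $D$} if $\E\|q^A_{S_1}-q^A_{S_2}\|\le\alpha$ for independent
$S_1,S_2\sim D^m$. Throughout, $\epsilon\in(0,1]$ and $\delta\in[0,1/2]$.

\paragraph{Differential privacy.}
Two samples are \emph{neighbors} if they differ in one position. A randomized algorithm $B$ is
$(\epsilon,\delta)$-DP if $\P(B(S)\in E)\le e^\epsilon\,\P(B(S')\in E)+\delta$ for all neighbors
$S,S'$ and all events $E$. Suppose $B$ maps $S\in X^n$ to a model $q^B_S$. Let $p_S=\E[q^B_S]$,
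where the expectation is over the coins of $B$. This is the law of a piece of content generated by
running $B$ and sampling from its model. By post-processing, privacy of $B$ implies
\begin{equation}\label{eq:dp}
p_S(E)\le e^\epsilon p_{S'}(E)+\delta\qquad\text{for all neighbors $S,S'$ and all $E\subseteq Z$.}
\end{equation}
Conversely, any family $(p_S)$ satisfying \eqref{eq:dp} comes from a DP algorithm: draw
$z\sim p_S$ and output the point mass at $z$. We therefore describe algorithms by giving $p_S$.

\paragraph{Content error.}
As in \cite{ehlm}, the error of $B$ is
\[
\err_D(B)=\E_{S\sim D^n,\;S_A\sim D^m}\bigl\|\E[q^B_S]-q^A_{S_A}\bigr\|,
\]
with $S$ and $S_A$ independent. The algorithm $B$ may depend on $A$ but not on $D$. Proposition~1
of \cite{ehlm} gives an $(\epsilon,\delta)$-DP algorithm with
\begin{equation}\label{eq:old}
n=\tilde O\Bigl(\frac{m}{\eta\epsilon}\log\frac1\delta\Bigr)
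\qquad\text{and}\qquad
\err_D(B)\le\frac{2\alpha}{1+\alpha}+O(\eta)
\end{equation}
whenever $A$ is $\alpha$-stable at $D$.

\paragraph{A multiplicative guarantee.}
Our first result holds on every input and for all target models at once. Below, $I$ is a uniformly
random subset of $[n]$ of size $m$, and $S_I$ lists the corresponding records in order. The proof
is in Appendix~\ref{app:mult}.

\begin{theorem}\label{thm:mult}
Let $\delta>0$ and $\Lambda>1$. For every learner $A$ there is an $(\epsilon,\delta)$-DP algorithm
$B$ on
\[
n=O\Bigl(\Bigl(1+\frac{m}{\ln\Lambda}\Bigr)\frac{\ln(\Lambda/\delta)}{\epsilon}\Bigr)
\]
records such that, for every $S\in X^n$ and every model $q$,
\[
\bigl\|\E[q^B_S]-q\bigr\|\le\Lambda\cdot\E_I\bigl\|q^A_{S_I}-q\bigr\|.
\]
In particular, $\err_D(B)\le\Lambda\alpha$ whenever $A$ is $\alpha$-stable at $D$. For
$\eta\in(0,1]$, the bound $\err_D(B)\le(1+\eta)\alpha$ is achieved with
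$n=O\bigl(\frac{m}{\eta\epsilon}\log\frac1\delta\bigr)$ records and only $n/m$ calls to $A$.
\end{theorem}

The algorithm does not need to know $\alpha$. To guarantee error $O(\alpha)$ from \eqref{eq:old},
one must take $\eta=O(\alpha)$. Theorem~\ref{thm:mult} gives error $1.01\alpha$ with a sample that
is smaller by a factor of order $1/\alpha$.

The construction is based on the measures
\begin{equation}\label{eq:nu}
\nu^S_j(z)=\min_{J\subseteq[n],\,|J|=j}\ \E_I\bigl[\mathbf 1\{I\cap J=\emptyset\}\;q^A_{S_I}(z)\bigr].
\end{equation}
The deleted set $J$ is chosen separately for each $z$. Changing one record shifts the index $j$ by
at most one, so a mixture of the $\nu_j^S$ with geometrically increasing weights changes little
between neighbors. The mixture must still be normalized, and with a single growth rate the
normalizer would consume half of the privacy budget. We avoid this by letting the last few weights
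grow slowly. This step is what gives the optimal constant in the next section.

\section{The gap between stability and privacy}\label{sec:gap}

We now ask how far Theorem~\ref{thm:mult} can be improved. We first compare the error with
$\alpha$, and then with the smallest error possible for the given learner and distribution.

\subsection{Worst-case error}

Fix $m,\epsilon,\delta,Z$ and $0<\alpha<\rho<1$. Let $n^*$ be the least $n$ with the following
property. For every finite $X$ and every learner $A$ on $X^m$, some $(\epsilon,\delta)$-DP
algorithm $B$ on $n$ records has $\err_D(B)\le\rho$ for all $D$ at which $A$ is $\alpha$-stable.
Put
\[
K=\min\{1/\delta,\,|Z|\},\qquad \sigma=\min\{\alpha,\ \rho-\alpha,\ 1-\rho\}.
\]
Pure DP is the case $\delta=0$, where $K=|Z|$.

\begin{theorem}\label{thm:exact}
For every $\xi\in(0,1)$ there is a constant $C$, depending only on $\xi$, such that whenever
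$K\ge(\epsilon\sigma)^{-C}$,
\[
(1-\xi)\,\frac{\ln K}{\epsilon\bigl(1-(\alpha/\rho)^{1/m}\bigr)}
\ \le\ n^*\ \le\
(1+\xi)\,\frac{\ln K}{\epsilon\bigl(1-(\alpha/\rho)^{1/m}\bigr)}.
\]
If $\delta>0$ and $Z$ is sufficiently large, the same holds under the restriction $X=Z$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For large $m$ and $Z$, the formula becomes
$m\ln(1/\delta)/(\epsilon\ln(\rho/\alpha))$. For example, when $\alpha$ is small, error
$2\alpha/(1+\alpha)$ with no additive term costs about $m\log_2(1/\delta)/\epsilon$ records. The
theorem also shows that, for small $\delta$ and large $Z$, the sample size in
Theorem~\ref{thm:mult} has the optimal order for every $\Lambda$.

\paragraph{Disjoint blocks are not optimal.}
The conversions in \cite{ehlm,hotpate,afzali} train $k$ models on disjoint blocks. They pass the
models to an aggregator that does not depend on $A$ and is DP with respect to replacing one model.
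Suppose such a conversion guarantees error $\rho$ for all $\alpha$-stable learners. Apply it to
learners that read only the first record of their block. It then solves the case $m=1$ with $k$
records. Under the hypothesis of Theorem~\ref{thm:exact}, its sample size must therefore satisfy
\[
km\ \ge\ (1-\xi)\,\frac{m\ln K}{\epsilon\,(1-\alpha/\rho)}.
\]
For every $m>1$ this has a larger leading constant than $n^*$. As $m$ grows, the ratio of the two
constants tends to $\ln(\rho/\alpha)/(1-\alpha/\rho)$, which is unbounded as $\alpha/\rho\to0$.

\subsection{Instance-optimal error}

Let $\alpha_D=\E\|q^A_{S_1}-q^A_{S_2}\|$, and define
\[
\opt_D=\min_p\ \E_{S_A\sim D^m}\|p-q^A_{S_A}\|,
\]
where $p$ ranges over all models. No algorithm has error below $\opt_D$, even if it knows $D$ and
is not private. The triangle inequality and averaging give $\alpha_D/2\le\opt_D\le\alpha_D$.

\begin{theorem}\label{thm:opt}
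Let $\delta>0$ and $\eta\in(0,1/4]$. For every learner $A$ there is an $(\epsilon,\delta)$-DP
algorithm $B$ on
\[
n=O\Bigl(\frac{m}{\eta^2}+\frac{m}{\eta\epsilon}\log\frac1{\eta\delta}\Bigr)
\]
records, making $n/m$ calls to $A$, such that $\err_D(B)\le(1+\eta)\,\opt_D$ for every $D$.

Conversely, there is an absolute constant $C$ such that, if $\delta\le(\epsilon\eta)^C$ and
$|Z|\ge1/\delta$, then for some learner every $(\epsilon,\delta)$-DP algorithm with this guarantee
needs a sample of this order.
\end{theorem}

The proof is in Appendix~\ref{app:opt}. As an example, suppose $A$ returns one model with
probability $1-x$ and a model of disjoint support with small probability $x$. Then
$\alpha_D=2x(1-x)$ and $\opt_D=x$. For small $\eta$, the bound \eqref{eq:old} is about
$4x+O(\eta)$, Theorem~\ref{thm:mult} gives about $2x$, and Theorem~\ref{thm:opt} gives about $x$.

\section{Discussion}

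For a single generated item, privacy costs a stable learner an arbitrarily small fraction of its
accuracy, and Theorem~\ref{thm:exact} gives the amount of data needed. These results concern only
the formal relation between stability and privacy. They do not affect the argument of \cite{ehlm}
that neither notion coincides with the legal standard for infringement.

\paragraph{Limitations.}
As in \cite{ehlm}, accuracy refers to the law $\E[q^B_S]$, and this law is not itself released.
Generating several items requires composition, or treating a tuple of items as one piece of
content. The algorithm that attains the constant in Theorem~\ref{thm:exact} calls $A$ on all
$\binom nm$ subsamples, and we do not know how few calls suffice. Finally, our lower bounds concern
learners that are promised to be stable at the distribution that generates the data. A learner
that is stable at every distribution may admit a cheaper conversion.

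\appendix
\section{Proofs}

For $\Lambda>1$ write $\theta(\Lambda)=1-\Lambda^{-1/m}$. Since $x/(1+x)\le1-e^{-x}\le x$ for
$x\ge0$,
\begin{equation}\label{eq:theta}
\frac{m}{\ln\Lambda}\ \le\ \frac1{\theta(\Lambda)}\ \le\ 1+\frac m{\ln\Lambda}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:mult}}\label{app:mult}

We use two lemmas. The first collects the properties of the measures \eqref{eq:nu}. For
$0\le j\le n-m$, let $r_j=\binom{n-j}{m}/\binom nm$. This is the probability that $I$ misses a
fixed set of $j$ indices.

\begin{lemma}\label{lem:nu}
Let $0\le j\le n-m$.
\begin{enumerate}
\item[(a)] $\nu_j^S(Z)\le r_j$.
\item[(b)] If $j\ge1$ and $S,S'$ are neighbors, then $\nu^S_j\le\nu^{S'}_{j-1}$ pointwise.
\item[(c)] For every model $q$, $\ \sum_z\bigl(r_jq(z)-\nu^S_j(z)\bigr)_+\le\E_I\|q^A_{S_I}-q\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use one fixed $J$ for all $z$ in \eqref{eq:nu} and sum over $z$.

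For (b), let $S$ and $S'$ differ in position $i$, and let $J$ attain the minimum in
$\nu^{S'}_{j-1}(z)$. Choose $J'\supseteq J\cup\{i\}$ of size $j$. If $I$ misses $J'$, then $I$
misses $J$ and $S_I=S'_I$. Hence
\[
\nu_j^S(z)\le\E_I\bigl[\mathbf 1\{I\cap J'=\emptyset\}\,q^A_{S_I}(z)\bigr]
\le\E_I\bigl[\mathbf 1\{I\cap J=\emptyset\}\,q^A_{S'_I}(z)\bigr]=\nu^{S'}_{j-1}(z).
\]

For (c), let $J_z$ attain the minimum in $\nu^S_j(z)$. Then
\[
r_jq(z)-\nu_j^S(z)=\E_I\bigl[\mathbf 1\{I\cap J_z=\emptyset\}\bigl(q(z)-q^A_{S_I}(z)\bigr)\bigr]
\le\E_I\bigl(q(z)-q^A_{S_I}(z)\bigr)_+ .
\]
The right side is nonnegative, so it also bounds the positive part of the left side. Now sum
over $z$.
\end{proof}

We now describe the algorithm. Its parameters are $\Lambda>1$, $H\ge2$, $\gamma\in(0,1)$ and a
split $\epsilon=\epsilon_1+\epsilon_2$ with $0<\epsilon_2\le\epsilon_1$. Let $u$ be the uniform
distribution on $Z$.

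\begin{enumerate}
\item Set
\[
\tau_1=\Bigl\lceil\frac{\ln H}{\epsilon_1}\Bigr\rceil,\qquad
\tau_2=\Bigl\lfloor\frac{\ln(1+\Lambda/\gamma)}{\epsilon_2}\Bigr\rfloor,\qquad
\tau=\tau_1+\tau_2,\qquad
n=m-1+\Bigl\lceil\frac{\tau}{\theta(\Lambda)}\Bigr\rceil .
\]
Since $\theta(\Lambda)<1$, we have $\tau\le n-m$.
\item Define positive weights $b_0,\dots,b_\tau$ by
\[
\frac{b_j}{b_{j-1}}=\begin{cases}e^{\epsilon_1},&1\le j\le\tau_1,\\
e^{\epsilon_2},&\tau_1<j\le\tau,\end{cases}
\qquad\qquad\sum_{j=0}^\tau b_jr_j=1.
\]
\item Let $g_S=\sum_{j=0}^\tau b_j\nu_j^S$ and $W_S=g_S(Z)$. By Lemma~\ref{lem:nu}(a), $W_S\le1$.
\item Normalize in one of two ways:
\[
p_S=\frac{g_S+\gamma u}{W_S+\gamma},\qquad\qquad
\tilde p_S=\frac{g_S+\gamma(1-W_S)\,u}{W_S+\gamma(1-W_S)}.
\]
\end{enumerate}

\begin{lemma}\label{lem:main}
For all neighbors $S,S'$, all $E\subseteq Z$ and all models $q$:
\begin{enumerate}
\item[(a)] $p_S(E)\le e^\epsilon p_{S'}(E)+1/H$. If $H\ge|Z|$, then $p_S(E)\le e^\epsilon p_{S'}(E)$.
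\item[(b)] $\|\tilde p_S-q\|\le\Lambda\,\E_I\|q^A_{S_I}-q\|$.
\item[(c)] $\|p_S-\tilde p_S\|\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the weights. By the choice of $n$, for every $j\le\tau$,
\[
r_j\ge r_\tau=\prod_{i=0}^{m-1}\Bigl(1-\frac{\tau}{n-i}\Bigr)\ge\bigl(1-\theta(\Lambda)\bigr)^m
=\frac1\Lambda .
\]
Hence $\sum_jb_j\le\Lambda$. The weights with $j\ge\tau_1$ sum to
\[
b_{\tau_1}\frac{e^{\epsilon_2(\tau_2+1)}-1}{e^{\epsilon_2}-1}
\ \ge\ b_{\tau_1}\frac{\Lambda/\gamma}{e^{\epsilon_2}-1}.
\]
Together with $b_0=e^{-\epsilon_1\tau_1}b_{\tau_1}$, this gives
\begin{equation}\label{eq:b}
b_{\tau_1}\le(e^{\epsilon_2}-1)\gamma,\qquad b_0\le(e^{\epsilon_2}-1)\gamma/H .
\end{equation}

(a) By Lemma~\ref{lem:nu}(b), pointwise on $Z$,
\begin{equation}\label{eq:shift}
g_S\ \le\ b_0\nu_0^S+\sum_{j=0}^{\tau-1}b_{j+1}\nu_j^{S'}\ \le\ b_0\nu^S_0+e^{\epsilon_1}g_{S'}.
\end{equation}
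The total mass changes more slowly. In the middle expression of \eqref{eq:shift}, write
$b_{j+1}=(b_{j+1}-b_j)+b_j$ for $j<\tau_1$, and $b_{j+1}=e^{\epsilon_2}b_j$ for $j\ge\tau_1$. Each
$\nu_j$ has mass at most one, so
\[
W_S\le b_0+\sum_{j<\tau_1}(b_{j+1}-b_j)+e^{\epsilon_2}W_{S'}=b_{\tau_1}+e^{\epsilon_2}W_{S'}.
\]
By \eqref{eq:b}, $W_S+\gamma\le e^{\epsilon_2}(W_{S'}+\gamma)$. Exchanging $S$ and $S'$ gives
\begin{equation}\label{eq:W}
W_{S'}+\gamma\le e^{\epsilon_2}(W_S+\gamma).
\end{equation}
From \eqref{eq:shift} and \eqref{eq:W},
\[
p_S(E)\le\frac{e^{\epsilon_1}\bigl(g_{S'}(E)+\gamma u(E)\bigr)}{W_S+\gamma}+\frac{b_0}{\gamma}
\le e^{\epsilon}p_{S'}(E)+\frac1H .
\]
The last step also uses \eqref{eq:b} and $\epsilon_2\le1/2$. If $H\ge|Z|$, then \eqref{eq:b} gives
$b_0\nu_0^S\le(e^{\epsilon_1}-1)\gamma u$. In that case \eqref{eq:shift} yields
$g_S+\gamma u\le e^{\epsilon_1}(g_{S'}+\gamma u)$, and \eqref{eq:W} yields
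$p_S\le e^\epsilon p_{S'}$.

(b) The denominator of $\tilde p_S$ is at most one, so $\tilde p_S\ge g_S$. Also,
$q-g_S=\sum_jb_j(r_jq-\nu_j^S)$. By Lemma~\ref{lem:nu}(c),
\[
\|\tilde p_S-q\|\le\sum_z\bigl(q(z)-g_S(z)\bigr)_+
\le\sum_jb_j\;\E_I\|q^A_{S_I}-q\|\le\Lambda\,\E_I\|q^A_{S_I}-q\| .
\]

(c) We have $p_S=(1-\lambda)\tilde p_S+\lambda u$, where $\lambda=\gamma W_S/(W_S+\gamma)\le\gamma$.
\end{proof}

To prove the theorem, take $\epsilon_1=\epsilon_2=\epsilon/2$, $H=2/\delta$ and $\gamma=\delta/8$,
and let $B$ sample from $\tilde p_S$. By parts (a) and (c) of Lemma~\ref{lem:main},
\[
\tilde p_S(E)\le e^\epsilon\tilde p_{S'}(E)+\delta/2+(1+e^\epsilon)\gamma
\le e^\epsilon\tilde p_{S'}(E)+\delta .
\]
Part (b) is the claimed inequality. Substitute $q=q^A_{S_A}$ and take expectations. Each $S_I$ has
law $D^m$ and is independent of $S_A$, so $\err_D(B)\le\Lambda\alpha$.

For the sample size, note that $\ln\Lambda\le\tau=O(\ln(\Lambda/\delta)/\epsilon)$. By
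\eqref{eq:theta}, $n\le m+\tau(1+m/\ln\Lambda)\le\tau(1+2m/\ln\Lambda)$.

For the last assertion, regard $A$ as a learner that receives a single record from the domain
$X^m$. Apply what we have proved with sample size $1$ in place of $m$ and with $\Lambda=1+\eta$.
The algorithm uses $k=O(\log(1/\delta)/(\eta\epsilon))$ disjoint blocks and calls $A$ once on each.
Changing one record changes one block, so it is $(\epsilon,\delta)$-DP. In this version $k\nu_j(z)$
is the sum of the $k-j$ smallest probabilities of $z$, so it can be computed by sorting. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Fix $\zeta\in(0,1/2]$, small enough in terms of $\xi$. The constant $C$ is then taken large in
terms of $\zeta$. Write $\Lambda_0=\rho/\alpha$ and $\theta_0=\theta(\Lambda_0)$. We will use
$\sigma\le1/3$, $\Lambda_0\le1/\sigma$ and $1-\alpha/\rho\ge\sigma$. The function
$x\mapsto1-\Lambda_0^{-x/m}$ is concave and vanishes at zero, so
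\begin{equation}\label{eq:concave}
\theta(\Lambda_0^{1-\zeta})\ge(1-\zeta)\theta_0,\qquad
\theta(\Lambda_0^{1+\zeta})\le(1+\zeta)\theta_0 .
\end{equation}

\paragraph{Upper bound.}
Let $B$ sample from the distribution $p_S$ of Appendix~\ref{app:mult}, with
\[
\Lambda=\Lambda_0^{1-\zeta},\qquad\gamma=\zeta\sigma,\qquad H=K,\qquad
\epsilon_1=(1-\zeta)\epsilon,\qquad\epsilon_2=\zeta\epsilon .
\]
Either $1/H=\delta$ or $H=|Z|$, so $B$ is $(\epsilon,\delta)$-DP by Lemma~\ref{lem:main}(a). By
parts (b) and (c) and the weighted AM--GM inequality,
\[
\err_D(B)\le\Lambda\alpha+\gamma=\rho^{1-\zeta}\alpha^\zeta+\zeta\sigma
\le\rho-\zeta(\rho-\alpha)+\zeta\sigma\le\rho .
\]
We have $n\le m+\tau/\theta(\Lambda)$, and $m\theta_0\le\ln(1/\sigma)$ by \eqref{eq:theta}. With
\eqref{eq:concave}, this gives
\[
\epsilon\theta_0n\ \le\ \frac{\ln K}{(1-\zeta)^2}+\ln\frac1\sigma
+\frac1{1-\zeta}\Bigl(1+\frac1\zeta\ln\Bigl(1+\frac1{\zeta\sigma^2}\Bigr)\Bigr).
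\]
The last two terms sum to at most $C'\ln(1/\sigma)$, where $C'$ depends only on $\zeta$. Since
$\ln K\ge C\ln(1/\sigma)$, the right side is at most $(1+\xi)\ln K$.

\paragraph{The hard learner.}
The idea is to hide many contents in the data. Each is revealed often enough to help the stability
of $A$, but too rarely to be output privately. Put
\[
\beta=\frac{\zeta\sigma^2}2,\quad a=\rho+\beta,\quad L=\Bigl\lceil\frac4{\beta^2}\Bigr\rceil,\quad
M=\Bigl\lfloor\frac{|Z|-1}{L}\Bigr\rfloor,\quad
\omega=\theta(\Lambda_0^{1+\zeta}),\quad c=1-(1-\omega)^m .
\]
Then $a\le1$ and $c=1-(\alpha/\rho)^{1+\zeta}\ge\sigma$. Since
$(\alpha/\rho)^\zeta\le1-\zeta(1-\alpha/\rho)\le1-\zeta\sigma$, we also have
\begin{equation}\label{eq:c}
\rho(1-c)=\alpha(\alpha/\rho)^\zeta\le\alpha-2\beta .
\end{equation}
For large $C$ we have $|Z|\ge K\ge2L$, and so $M\ge|Z|/L-1\ge K/(2L)$.

Identify a subset of $Z$ with $\{z_0\}\sqcup([L]\times[M])$, and let $X=([M]\cup\{*\})^L$. For a
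sample $S$, let
\[
R(S)=\{(\ell,x_\ell):\ x\in S,\ \ell\in[L],\ x_\ell\ne*\}.
\]
The model $q^A_S$ puts mass $1-a$ on $z_0$ and spreads mass $a$ uniformly over $R(S)$. If $R(S)$ is
empty, all the mass goes to $z_0$.

For $w\in[M]^L$, a record $x\sim D_w$ has independent coordinates, with $x_\ell=w_\ell$ with
probability $\omega$ and $x_\ell=*$ otherwise. Let $T_w=\{(\ell,w_\ell):\ell\in[L]\}$. Under
$D_w^m$, the set $R(S)$ is a subset of $T_w$ that contains each element independently with
probability $c$.

\paragraph{The learner is $\alpha$-stable at every $D_w$.}
Let $R,R'$ come from two independent samples. Put $V=|R\cap R'|/\max\{|R|,|R'|\}$, with $0/0=0$.
The two models are at distance at most $a(1-V)$. Let $Y,Y'$ be independent $\mathrm{Bin}(L-1,c)$
variables. Then $\E\max\{Y,Y'\}=\E Y+\frac12\E|Y-Y'|\le Lc+\sqrt{Lc}$. For each element of $T_w$,
condition on its belonging to $R\cap R'$. By Jensen's inequality and $1/(1+x)\ge1-x$,
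\[
\E V=Lc^2\,\E\frac1{1+\max\{Y,Y'\}}\ge\frac{Lc^2}{Lc+1+\sqrt{Lc}}
\ge c-\frac1L-\sqrt{\frac cL}\ge c-\beta .
\]
By \eqref{eq:c}, the expected distance is at most $a(1-c+\beta)\le\rho(1-c)+2\beta\le\alpha$.

\paragraph{Lower bound.}
Let $t=(1-\zeta)\ln K/\epsilon$, and let $B$ be any $(\epsilon,\delta)$-DP algorithm on
$n\le(1-\zeta)t/\omega$ records. Write $p_S=\E[q^B_S]$. Draw $w$ uniformly, and then draw
$S\sim D_w^n$.

Fix $\ell\in[L]$. Obtain $S^\ell$ from $S$ by setting coordinate $\ell$ of every record to $*$.
Then $S^\ell$ is independent of $w_\ell$, so $\E\,p_{S^\ell}(\ell,w_\ell)\le1/M$. The samples $S$
and $S^\ell$ differ in $N\sim\mathrm{Bin}(n,\omega)$ positions. Markov's inequality applied to
$(1-\zeta)^{-N}$ gives
\[
\P(N>t)\le(1-\zeta)^t\exp\Bigl(\frac{n\omega\zeta}{1-\zeta}\Bigr)
\le\bigl((1-\zeta)e^\zeta\bigr)^t\le e^{-\zeta^2t/2}\le K^{-\zeta^2/4}.
\]
If $N\le t$, applying \eqref{eq:dp} $N$ times gives
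$p_S(z)\le e^{\epsilon t}\bigl(p_{S^\ell}(z)+\delta/\epsilon\bigr)$ for every $z$. Now sum over
$\ell$, and use $e^{\epsilon t}=K^{1-\zeta}$, $1/M\le2L/K$ and $\delta\le1/K$:
\[
\E\,p_S(T_w)\le L\Bigl(K^{-\zeta^2/4}+K^{-\zeta}\Bigl(2L+\frac1\epsilon\Bigr)\Bigr)
\le\frac{4L^2}{\epsilon}K^{-\zeta^2/4}\le\frac\beta2 .
\]
The last step holds for large $C$, because $L\le17/(\zeta^2\sigma^4)$,
$K\ge(\epsilon\sigma)^{-C}$ and $\epsilon\sigma\le1/3$. On the other hand,
\[
\E\,q^A_{S_A}(T_w)=a\bigl(1-(1-c)^L\bigr)\ge a-\frac1{\sigma L}\ge a-\frac\beta4 .
\]
Thus $\E_w\,\err_{D_w}(B)\ge a-3\beta/4>\rho$, and $B$ fails at some $D_w$. By \eqref{eq:concave},
\[
n^*>\frac{(1-\zeta)t}{\omega}\ge\frac{(1-\zeta)^2}{1+\zeta}\cdot\frac{\ln K}{\epsilon\theta_0}
\ge(1-\xi)\frac{\ln K}{\epsilon\theta_0}.
\]

Finally, suppose $\delta>0$ and we require $X=Z$. Build the instance above with
$\lceil1/\delta\rceil$ contents. Embed its records and its contents in any sufficiently large $Z$,
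and define $A$ arbitrarily on the new samples. The argument uses only the probability that $B$
assigns to $T_w$, so it applies unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

As in rejection sampling, we represent a model by the region under its graph. Let
$\Omega=(Z\times[0,1))\sqcup\{\star\}$. Give the first part the product of counting measure and
Lebesgue measure, and give $\star$ mass one. For a model $q$, let
$h_q(z,t)=\mathbf 1\{t<q(z)\}$ and $h_q(\star)=0$. Then $h_q$ is a probability density on
$\Omega$, and $\|h_p-h_q\|=\|p-q\|$.

A density $f$ on $\Omega$ induces a model $\pi(f)$, by mapping $(z,t)$ to $z$ and $\star$ to a
fixed content. We have $\pi(h_q)=q$, and applying a map cannot increase total variation. Hence, if
$f\le1$,
\begin{equation}\label{eq:lift}
\|\pi(f)-q\|\le\|f-h_q\|=1-\int fh_q .
\end{equation}

The algorithm is as follows.
\begin{enumerate}
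\item Set $\tau=\frac2\epsilon\ln\bigl(1+\frac{200}{\delta\eta^2}\bigr)$ and
$k=\lceil18\tau/\eta+72/\eta^2\rceil$. Split $n=km$ records into $k$ blocks, and run $A$ on each
to obtain $q_1,\dots,q_k$.
\item Define $N=\sum_ih_{q_i}$ on $Z\times[0,1)$, and $N(\star)=2\tau$.
\item Let $\phi(y)=(e^{\epsilon y/2}-1)/(e^{\epsilon\tau/2}-1)$ for $y\in[0,\tau]$. Set $\phi=0$ to
the left of this interval and $\phi=1$ to the right. Let $s$ be the largest real number with
$\int\phi(N-s)\ge1$.
\item Put $f=\phi(N-s)$ and sample from $\pi(f)$.
\end{enumerate}
The integral in Step 3 is continuous and nonincreasing in $s$, and it vanishes for large $s$. At
$s=\tau$ it is at least one, because of $\star$. So $s$ exists, $s\ge\tau$, and $f$ is a density
bounded by one.

\paragraph{Privacy.}
Use primes for a neighboring input. Then $|N-N'|\le1$ everywhere. It follows that
$\int\phi(N'-(s-1))\ge\int\phi(N-s)=1$, so $s'\ge s-1$. By symmetry, $|s-s'|\le1$. Therefore
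$N-s\le N'-s'+2$.

Let $\kappa=(e^\epsilon-1)/(e^{\epsilon\tau/2}-1)\le\delta\eta^2/100$. For every real $y$ we have
$\phi(y+2)\le e^\epsilon\phi(y)+\kappa$. This follows from the formula for $y\in[0,\tau]$, from
monotonicity for $y<0$, and is immediate for $y>\tau$. Thus $f\le e^\epsilon f'+\kappa$.

The function $f$ vanishes outside $\{N>\tau\}$. Since $\int\sum_ih_{q_i}=k$, this set has measure
at most $1+k/\tau\le100/\eta^2$. Hence $\int_Ef\le e^\epsilon\int_Ef'+\delta$ for every measurable
$E\subseteq\Omega$, and the algorithm is $(\epsilon,\delta)$-DP.

\paragraph{Accuracy.}
Let $F=\E\,h_{q^A_{S_A}}$, let $\hat F=\frac1k\sum_ih_{q_i}$, and let $\cost(f)=1-\int fF$. By
\eqref{eq:lift}, $v=\E\,\cost(f)$ satisfies $v\ge\err_D(B)\ge\opt_D$. Let $p^*$ attain $\opt_D$
and put $h=h_{p^*}$, so that $\cost(h)=\opt_D$. Let $\Delta=\|f-h\|$. Averaging the triangle
inequality through $h_{q^A_{S_A}}$ gives $\Delta\le\cost(f)+\opt_D$. Hence $\E\Delta\le v+\opt_D$.

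Where $h>f$ we have $f<1$, so $N<s+\tau$. Where $h<f$ we have $f>0$, so $N>s$. The positive and
negative parts of $h-f$ each have integral $\Delta$. Therefore $\int(h-f)N\le\tau\Delta$. Since
$f(\star)\le\Delta$,
\begin{equation}\label{eq:emp}
\int(h-f)\hat F=\frac1k\Bigl(\int(h-f)N+2\tau f(\star)\Bigr)\le\frac{3\tau}k\Delta .
\end{equation}
At each point, $\hat F$ is an average of $k$ independent Bernoulli variables with mean $F$. Also
$\int F=1$, and $\alpha_D=1-\int F^2$ by the equality in \eqref{eq:lift}. Thus
\[
\E\int(F-\hat F)^2=\frac1k\int F(1-F)=\frac{\alpha_D}k\le\frac{2\,\opt_D}{k}\le\frac{v+\opt_D}k .
\]
Since $\int(h-f)^2\le2\Delta$, the Cauchy--Schwarz inequality gives
\[
\E\int(h-f)(F-\hat F)\le\sqrt{2/k}\,(v+\opt_D).
\]
Adding the expectation of \eqref{eq:emp}, we obtain
\[
v-\opt_D=\E\int(h-f)F\le\Bigl(\frac{3\tau}k+\sqrt{\frac2k}\Bigr)(v+\opt_D)\le\frac\eta3(v+\opt_D).
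\]
Therefore $\err_D(B)\le v\le\frac{1+\eta/3}{1-\eta/3}\,\opt_D\le(1+\eta)\,\opt_D$.

\paragraph{Lower bound.}
It is enough to give one hard learner for each of the two terms.

Since $\opt_D\le\alpha_D$, the guarantee implies error at most $(1+\eta)/4$ whenever $A$ is
$\frac14$-stable at $D$. Apply Theorem~\ref{thm:exact} with $\alpha=1/4$, $\rho=(1+\eta)/4$ and
$\xi=1/2$. Here $\sigma=\eta/4\ge\eta^2$ and $K=1/\delta$, so its hypothesis holds for large $C$.
By \eqref{eq:theta}, some learner requires $n=\Omega\bigl(\frac m{\eta\epsilon}\log\frac1\delta\bigr)$.
As $\delta\le\eta$, this matches the second term.

The first term is needed even without privacy. Let $X=\{0,1\}\subseteq Z$. Let $A$ output the point
mass at $1$ if some record equals $1$, and the point mass at $0$ otherwise. Let $D_\pm$ be
Bernoulli with parameters $\omega_\pm=1-(\frac12\mp\eta)^{1/m}$. Under $D_+$, every model $p$
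satisfies
\[
\E\|p-q^A_{S_A}\|=1-(\tfrac12+\eta)p(1)-(\tfrac12-\eta)p(0)\ge\tfrac12-\eta+2\eta\bigl(1-p(1)\bigr),
\]
and $\opt_{D_+}=\frac12-\eta$. The guarantee therefore forces $\E\,p_S(1)\ge3/4$ under $D_+$.
Symmetrically, it forces $\E\,p_S(0)\ge3/4$ under $D_-$. Hence $\|D_+^n-D_-^n\|\ge1/2$, and
Pinsker's inequality gives $n\,\mathrm{KL}(D_+\|D_-)\ge1/2$.

The derivative of $y^{1/m}$ is at most $4/m$ on $[\frac14,\frac34]$, so
$\omega_+-\omega_-\le8\eta/m$. Moreover, $m\omega_-\ge\frac12-\eta\ge\frac14$ and
$1-\omega_-\ge\frac12$. Bounding KL divergence by $\chi^2$ divergence,
\[
\mathrm{KL}(D_+\|D_-)\le\frac{(\omega_+-\omega_-)^2}{\omega_-(1-\omega_-)}\le\frac{512\,\eta^2}{m}.
\]
It follows that $n\ge m/(1024\,\eta^2)$. \qed

\end{document}
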